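\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Sim}{Sim}
\begin{document}

\title{A Chinese remainder theorem for instances: counting graph homomorphisms modulo a square-free integer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reduction is parsimonious modulo $k$ if it preserves the number of solutions modulo $k$. Faben used such reductions in his study of Generalised Satisfiability Problems, but his dichotomy, like the later ones for graph homomorphisms, is stated for Turing reductions and proved one prime at a time. We ask whether instances built for different primes can be merged into a single instance.

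For homomorphisms to a fixed finite set of graphs and a fixed square-free $k$, they can be merged in polynomial time, provided that they are connected, agree in bipartiteness, and satisfy some congruences on their numbers of vertices. The same method shows that, for every graph $H$ and square-free $k$, deciding whether $k$ divides the number of homomorphisms to $H$ is either in P or Mod$_p$P-hard under many-one reductions for some prime $p\mid k$. There is a five-vertex graph for which counting modulo $p$ is hard for every prime, while divisibility by $p$ is trivial if $p\equiv3\pmod4$ and Mod$_p$P-complete otherwise. For non-affine Generalised Satisfiability Problems we settle completeness under parsimonious reductions modulo every $k$.
\end{abstract}

\section{Introduction}

Counting modulo an integer $k$ was first studied through the classes Mod$_k$P, which ask whether $k$ divides the number of solutions \cite{CH90,Her90}. Faben \cite{Fab08} studied the function classes \#$_k$P, which ask for the residue itself, and carried the counting dichotomy of Creignou and Hermann \cite{CreHer96} over to them. His theorem was extended to weighted constraints in \cite{GHLX11}.

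Faben's base problem, counting independent sets, is a special case of counting homomorphisms to a fixed graph $H$. Faben and Jerrum \cite{FJ15} observed that, modulo a prime $p$, one may replace $H$ by the subgraph fixed by an automorphism of order $p$. After a number of special cases, such as trees \cite{GLS18}, Bulatov and Kazeminia \cite{BK22} proved that when no such automorphism is left, the problem is \#$_p$P-complete unless every component of $H$ is a single vertex, a complete bipartite graph or a complete graph with all loops. Work on other structures continues \cite{KB25}.

These dichotomies are stated for Turing reductions. A Turing reduction can use separate instances for the prime factors of $k$ and apply the Chinese remainder theorem to the answers. Faben also defines a stricter notion, the reduction which is parsimonious modulo $k$, and for this the answers cannot be combined afterwards. This suggests a question which we have not found in the literature: \emph{is there a Chinese remainder theorem for the instances themselves?} For example, given $G_2$ and $G_3$, can we construct one graph whose number of homomorphisms to $H$ agrees with that of $G_2$ modulo 2 and with that of $G_3$ modulo 3?

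Some condition is needed in general. If $H$ is the complete graph with all loops on $q$ vertices, the count is $q^{|V(G)|}$, and its residues modulo different primes are related. We show that, for connected instances and square-free $k$, it is enough to match bipartiteness and certain residues of the numbers of vertices (theorem \ref{CRT}). The reason is that, once these are fixed, the count modulo each prime is a polynomial in some basic counts. One reduction can set all the basic counts, for all the primes, to arbitrary \#P functions (theorem \ref{Independent}).

For every graph $H$ and square-free $k$, this gives a dichotomy under many-one reductions for every property of the residue, including divisibility (theorem \ref{Dichotomy}). It also gives a sufficient condition for completeness under parsimonious reductions, which for prime $k$ is necessary unless Mod$_k$P${}={}$P (theorem \ref{Parsimonious}). For prime $k$, a divisibility dichotomy under Turing reductions can be obtained by applying \cite{BK22} to the direct power $H^{k-1}$. That argument gives neither many-one reductions nor composite moduli. Faben asked for a natural problem whose residue is harder to compute than to test for zero, and example \ref{Five} gives a homomorphism problem of this kind. We treat moduli which are not square-free only for a restricted class of graphs (lemma \ref{Powers}) and for Generalised Satisfiability Problems (theorem \ref{Boolean}).

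For one prime, our argument combines inclusion--exclusion in the manner of Lov\'asz \cite{Lov67} (see also \cite{CG20}) with the automorphisms of direct powers, a tool brought to this subject in \cite{BK22}. The main new step is a pair of gadgets which one prime can tell apart and the others cannot (lemma \ref{Tests}).

\section{The classes \#$_k$P and Mod$_k$P}

Graphs are finite and undirected, and parallel edges are always merged. The fixed graph $H$ may have loops, and a loop counts as an odd cycle. Input graphs have no loops. We write $\hom(G,H)$ for the number of homomorphisms from $G$ to $H$, and $N(x)$ for the neighbourhood of $x$. The modulus $k\geq2$ is never part of the input.

\begin{defn}
The class \#$_k$P consists of the functions $f \bmod k$ with $f\in\#\mathrm P$. The class Mod$_k$P consists of the languages $\{x : f(x)\not\equiv0 \pmod k\}$ with $f\in\#\mathrm P$.
\end{defn}

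\begin{defn}
A function $g\in\#\mathrm P$ is \textbf{parsimoniously complete modulo $k$} if for every $f\in\#\mathrm P$ there is a polynomial time map $R$ such that $g(R(x))\equiv f(x)\pmod k$ for all $x$.
\end{defn}

As in \cite{Fab08}, the term \#$_k$P-complete refers to Turing reductions. We use two standard facts. First, every \#P function reduces parsimoniously to counting the solutions of a 3-CNF formula. Second, every map $\F_p^d\to\F_p$ is a polynomial with non-negative integer coefficients, so applying it to \#P functions gives a \#P function modulo $p$.

\section{Preliminaries}\label{Prelims}

It is convenient to give vertices sorts. Let $\Pi$ be a connected graph with at least one edge, which may be a loop. A \textbf{$\Pi$-graph} is a graph $K$ with a homomorphism to $\Pi$, and the image of a vertex is its \textbf{sort}. Maps between $\Pi$-graphs always preserve sorts. We write $K[s]$ for the set of vertices of sort $s$. For adjacent sorts $s,t$, we write $K[s,t]$ for the bipartite graph which $K$ defines between disjoint copies of $K[s]$ and $K[t]$.

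The product $K\times K'$ has the pairs of vertices of equal sort as its vertices, with adjacency required in both coordinates. Vertex weights, when present, multiply.

\begin{defn}
A $\Pi$-graph $K$ is \textbf{linked} if every $K[s]$ is non-empty and every $K[s,t]$ is connected. It is \textbf{thin} if no two vertices of the same sort have the same neighbourhood. For a prime $p$, a \textbf{target} is a thin, linked $\Pi$-graph with non-zero vertex weights $w$ in $\F_p$. It is \textbf{trivial} if it has one vertex of each sort.
\end{defn}

A product is thin and linked if and only if both factors are. This is because its neighbourhoods in each sort are products, and walks of equal parity can be padded to equal length.

The main cases are those in which $\Pi$ is a single \textbf{loop} or a single \textbf{edge}. The linked graphs are then, respectively, the connected non-bipartite graphs and the connected bipartite graphs with an edge. In these two cases a non-trivial target has a vertex of degree at least two in each sort, since otherwise $K[s,t]$ is a star, and a thin star is a single edge.

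\begin{defn}
A \textbf{similarity} between targets is an isomorphism which multiplies the weights in each sort $s$ by a constant $\lambda_s$. The similarities from $K$ to itself form a group $\Sim(K)$. A non-trivial target is \textbf{prime} if it is not similar to a product of two non-trivial targets. A \textbf{$p$-atom} is a prime target $K$ with $p\nmid|\Sim(K)|$.
\end{defn}

We write $\Aut(K)$ for the automorphism group with the weights ignored. For a $\Pi$-graph $G$ with $n_s$ vertices of sort $s$, put
\[ Z_G(K)=\sum_{\phi:G\to K}\ \prod_{v\in V(G)}w(\phi(v)), \]
where the sum is over homomorphisms. Then $Z_G(K\times K')=Z_G(K)Z_G(K')$, and composing with a similarity multiplies the weight of every homomorphism by $\prod_s\lambda_s^{n_s}$.

Fix a common multiple $m\geq2$ of the numbers $p-1$, for the primes $p\mid k$. We regard a connected input $G$ with an edge as a $\Pi$-graph, where $\Pi$ is an edge if $G$ is bipartite (with its sides in some chosen order) and a loop otherwise. The \textbf{type} of $G$ consists of $\Pi$ and the residues of the $n_s$ modulo $m$. An atom $K$ is \textbf{active} for this type if $\prod_s\lambda_s^{n_s}=1$ for every element of $\Sim(K)$. If it is not active then $Z_G(K)=0$.

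\begin{lem}\label{Normal}
Given a finite set of graphs $\mathcal H$, a prime $p\mid k$ and a type $\tau$, we can compute pairwise dissimilar active $p$-atoms $K_1,\dots,K_d$ and polynomials $P_H$ over $\F_p$ such that
\[ \hom(G,H)\equiv P_H\big(Z_G(K_1),\dots,Z_G(K_d)\big)\pmod p \]
for all $H\in\mathcal H$ and all $G$ of type $\tau$. They depend on the $n_s$ only modulo $p-1$.
\end{lem}
\begin{proof}
We have $\hom(G,H)\equiv Z_G(K)$, where $K$ has unit weights and is $H$ if $\Pi$ is a loop, or the bipartite double cover of $H$ if $\Pi$ is an edge. We express $Z_G(K)$ as a polynomial for every weighted $\Pi$-graph $K$, by induction on its size.

Vertices of weight zero can be deleted. Vertices with the same sort and neighbourhood can be merged, adding their weights. Since $G$ is connected, $Z_G(K)$ is a sum over the components of $K$, and components which are not linked contribute zero. So we may assume that $K$ is a target.

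A trivial target gives a constant. A non-trivial target which is not prime gives a constant multiple of a product of smaller cases. If $K$ has a similarity $\sigma$ of order $p$, then $\lambda_s=\lambda_s^p=1$, so $\sigma$ preserves the weights of homomorphisms. Its orbits of size $p$ cancel, and we may replace $K$ by the subgraph which $\sigma$ fixes. What remains is an atom. Finally, inactive atoms contribute zero, and similar atoms differ by a constant factor.
\end{proof}

We also need unique factorisation. For unweighted non-bipartite graphs this is classical (see \cite{McK71} and \cite[Chapter 8]{HIK11}). We prove the version we need through the corresponding fact about connected partial orders, which is due to Hashimoto \cite{Has51}.

\begin{lem}\label{Factor}
A similarity $C_1\times\dots\times C_e\to C'_1\times\dots\times C'_{e'}$ between products of prime targets consists of a bijection between the coordinates and a similarity in each coordinate.
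\end{lem}
\begin{proof}
Suppose that a target $K$ is identified, by similarities, with both $A\times B$ and $C\times D$. For $x,y$ of the same sort, let $f(x,y)$ have the $A$-coordinate of $x$ and the $B$-coordinate of $y$. Let $\pi$ be the projection to $C$. We claim that $\pi f(x,y)$ depends only on $\pi x$ and $\pi y$.

Fix adjacent sorts $s,t$. Let $\mathcal P(K)$ be the set of maximal complete bipartite subgraphs $(X,X')$ of $K[s,t]$ with both sides non-empty, ordered by inclusion of $X$. For $x\in K[s]$, let $\mu(x)$ be the element with $X'=N(x)\cap K[t]$. Every element lies above some $\mu(x)$, and if $x,x'$ have a common neighbour in $K[t]$ then $\mu(x),\mu(x')$ have an upper bound. So $\mathcal P(K)$ is connected.

The maximal complete bipartite subgraphs of a product are the products of those of the factors. Hence $\mathcal P(K)=\mathcal P(A)\times\mathcal P(B)=\mathcal P(C)\times\mathcal P(D)$, and $f$ and $\pi$ are defined on $\mathcal P(K)$ and commute with $\mu$. As $C$ is thin, a vertex of $C[s]$ is determined by its images under $\mu$ for the various $t$. It therefore suffices to prove the claim in $\mathcal P(K)$.

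By symmetry, we need only show that $\pi x=\pi x'$ implies
\begin{equation}\label{square} \pi f(x,y)=\pi f(x',y). \end{equation}
The fibres of $\pi$ are connected, so we may assume that $x\leq x'$. Then (\ref{square}) holds for $y=x$, because $x\leq f(x',x)\leq x'$. If $y\leq y'$, the elements $f(x',y)$ and $f(x,y')$ have meet $f(x,y)$ and join $f(x',y')$. A projection preserves the meets and joins which exist, so (\ref{square}) holds for $y$ if and only if it holds for $y'$. The claim follows by connectedness.

Thus $f$ induces an operation on $C$, and likewise on $D$. The operation on $C$ preserves adjacency and inherits the identities $f(x,x)=x$ and $f(f(x,y),f(x',y'))=f(x,y')$. So it arises from a decomposition of $C$ as a product of two $\Pi$-graphs. Taking $x,y$ with equal $D$-coordinates shows that it also inherits the identity $w(f(x,y))w(f(y,x))=w(x)w(y)$, so the weights factorise too. If $C$ is prime, one of the two factors is trivial, and the operation either always returns its first argument or always returns its second.

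Apply this with $A=C'_l$, and with each $C_j$ in turn as $C$. Then $f$ takes the coordinates in some set $J_l$ from its first argument and the rest from its second. The projection to $C'_l$ therefore induces a similarity $\prod_{j\in J_l}C_j\to C'_l$, and $|J_l|=1$ because $C'_l$ is prime. Since the original map is a bijection, the sets $J_l$ are distinct and cover all the coordinates.
\end{proof}

\section{Implementations modulo several primes}

In this section we show that a single gadget can do whatever we ask of it in each atom, subject only to symmetry.

\begin{defn}
A \textbf{gadget} is a connected loopless $\Pi$-graph $G$ with distinct, pairwise non-adjacent labelled vertices $\ell_1,\dots,\ell_h$ of prescribed sorts, in which the number of unlabelled vertices of each sort is divisible by $m$. For a tuple $\mathbf a$ in a target $K$, let $Z_G(K,\mathbf a)$ be the total weight of the homomorphisms taking the labels to $\mathbf a$, where only the unlabelled vertices contribute weights. We say that $G$ \textbf{implements} the function $Z_G(K,\cdot)$ in $K$.
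\end{defn}

Since $\lambda_s^m=1$, an implemented function is invariant under $\Sim(K)$.

\begin{thm}\label{Joint}
Let $\Pi$ be a loop or an edge, and let $p_1,\dots,p_r$ be distinct primes dividing $k$. For each $i$ let $\mathcal A_i$ be a finite non-empty set of pairwise dissimilar $p_i$-atoms, and for each $K\in\mathcal A_i$ let $g_K$ be a $\Sim(K)$-invariant $\F_{p_i}$-valued function on the tuples of the prescribed sorts. Then one gadget implements all the $g_K$. If $\Pi$ is a loop, it can be taken to be non-bipartite.
\end{thm}

We first restate the problem for a single prime $p$ and its set of atoms. Choose one pair $X=(K,\mathbf a)$ from each $\Sim(K)$-orbit of tuples in each atom, write $g(X)=g_K(\mathbf a)$, and put
\[ \Phi(G)=\prod_X\Big(1-\big(Z_G(X)-g(X)\big)^{p-1}\Big). \]
A gadget implements all the $g_K$ if and only if $\Phi(G)\neq0$. Expanding the product gives
\begin{equation}\label{expand}
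\Phi(G)=\pm Z_G(Y,\mathbf a)+\sum c_{Y',\mathbf a'}\,Z_G(Y',\mathbf a'),\qquad (Y,\mathbf a)=\prod_X X^{p-1},
\end{equation}
where each $(Y',\mathbf a')$ is a \textbf{proper subproduct}, obtained by omitting at least one factor. The empty product is the trivial target with unit weights. We need two observations about $Y$.

\begin{itemize}
\item[(A)] The number of similarities of $Y$ which fix $\mathbf a$ is not divisible by $p$. Indeed, by lemma \ref{Factor} it is $\prod_X (p-1)!\,|\Sim(X)|^{p-1}$, where $\Sim(X)$ is the stabiliser in $\Sim(K)$ of the tuple in $X$.
\item[(B)] Given integers $\Delta_s\geq|\Aut(Y)|$, there is a polynomial $Q$ in variables indexed by $V(Y)$, homogeneous of degree $\Delta_s$ in those of sort $s$, such that $Q(w)\neq0$ and $Q(w\circ\sigma)=0$ for all $\sigma\in\Aut(Y)\setminus\Sim(Y)$. Indeed, for each such $\sigma$ there is a sort on which $w\circ\sigma$ is not proportional to $w$. Take a linear form on that sort which vanishes at $w\circ\sigma$ but not at $w$. Multiply these forms together, and make up the degrees with single variables.
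\end{itemize}

\begin{lem}\label{Single}
For $r=1$, one gadget implements all the $g_K$, with no restriction on $\Pi$.
\end{lem}
\begin{proof}
Take a set of vertices with a map $o$ to $V(Y)$. It consists of the labels, which are mapped to $\mathbf a$, and of $t_y\geq2$ unlabelled vertices over each $y$. Consider the pairs of distinct vertices $u,v$ which have adjacent sorts and are not both labelled. Make such a pair an edge if $o(u)$ and $o(v)$ are adjacent, and call it optional otherwise. This gives a connected loopless graph $G$.

Sum $(-1)^{|F|}Z_{G+F}(Y',\mathbf a')$ over the sets $F$ of optional pairs, where $(Y',\mathbf a')$ is any term of (\ref{expand}). The result is the total weight of the homomorphisms $\phi$ from $G$ which take the labels to $\mathbf a'$ and every optional pair to a non-edge.

Suppose that $u,v$ have the same sort and $o(u)\neq o(v)$. Some $y$ is adjacent to exactly one of $o(u),o(v)$. There is an unlabelled vertex over $y$ other than $u$ and $v$, and it forces $\phi(u)\neq\phi(v)$. So the fibres of $o$ have disjoint images. This is impossible for a proper subproduct. For $Y$ itself, the maps $\phi$ are exactly the maps $\sigma\circ o$ with $\sigma\in\Aut(Y)$ fixing $\mathbf a$. Hence
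\[ \sum_F(-1)^{|F|}\Phi(G+F)=\pm\sum_{\sigma\mathbf a=\mathbf a}\ \prod_y w(\sigma y)^{t_y}. \]

Take $Q$ from (B) with every $\Delta_s$ divisible by $m$. Put $t_y=m+e_y$, where $(e_y)$ runs through the exponent vectors of the monomials of $Q$. All the graphs $G+F$ are now gadgets, and a linear combination of their $\Phi$-values is $\sum_{\sigma\mathbf a=\mathbf a}Q(w\circ\sigma)$. Only similarities contribute to this sum, and each contributes $Q(w)$. By (A) the sum is non-zero, so some gadget has $\Phi\neq0$.
\end{proof}

With several primes, the optional edges chosen for one prime would disturb the counts modulo the others. We replace them by choices which the other primes cannot see.

Let $\Phi_i$ and $(Y_i,\mathbf a_i)$ be as in (\ref{expand}) for $p_i$. Let $Y_0$ be a triangle if $\Pi$ is a loop, and an edge otherwise. The \textbf{base graph} is
\[ B=Y_0\times Y_1\times\dots\times Y_r, \]
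with the weights ignored. It is linked and loopless, and we write $\pi_i$ for its projections. An \textbf{$i$-colouring} is a homomorphism from $B$ to $Y_i$ or to one of its proper subproducts. An \textbf{attachment} $T$ is a set of new vertices, each joined to $B$, with some edges among them and no loops. For an $i$-colouring $c$, let $T(c)\in\F_{p_i}$ be the total weight of the extensions of $c$ to the new vertices. An \textbf{$i$-pair} is a pair of distinct vertices of $B$ which differ only in coordinate $i$, and whose $i$th coordinates have a common neighbour.

\begin{lem}\label{Tests}
Let $1\leq i\leq r$. For every $i$-pair $x,x'$ there are attachments $T^+$ and $T^-$, with equally many vertices of each sort, such that:
\begin{itemize}
\item[(i)] $T^+(c)=T^-(c)$ for every $i$-colouring $c$ with $c(x)=c(x')$;
\item[(ii)] $T^+(\pi_i)\neq T^-(\pi_i)$;
\item[(iii)] for $1\leq j\leq r$ with $j\neq i$, we have $T^+(c)=T^-(c)$ for every $j$-colouring $c$, and $T^\pm(\pi_j)\neq0$.
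\end{itemize}
\end{lem}

We use the lemma first and construct the attachments afterwards.

\begin{proof}[Proof of theorem \ref{Joint}]
For each $i$, let $\eta_i$ assign a sign to every $i$-pair, and add the corresponding attachments $T^\pm$ to $B$. Next add the \textbf{outer} vertices, which are the labels together with $\Delta_s$ unlabelled vertices of each sort $s$. Here $\Delta_s\geq\max_i|\Aut(Y_i)|$ is chosen to make the total number of unlabelled vertices of sort $s$ divisible by $m$. Given a map $v$ from the outer vertices to $B$, join each outer vertex $z$ to the neighbours of $v(z)$ in $B$.

This gives a gadget $G(v,\eta)$. It contains $B$, so it is non-bipartite if $\Pi$ is a loop. By (iii), $\Phi_i(G(v,\eta))$ does not depend on $\eta_j$ for $j\neq i$. Define
\[ \Psi_i(v)=\sum_{\eta_i}\operatorname{sign}(\eta_i)\,\Phi_i(G(v,\eta)), \]
where $\operatorname{sign}(\eta_i)$ is the product of the signs. We will show that $\Psi_i$ depends only on $v_i=\pi_i\circ v$ and is not identically zero. This proves the theorem: we choose the coordinates of $v$ separately to make every $\Psi_i$ non-zero, and then choose the $\eta_i$ separately to make every $\Phi_i$ non-zero.

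Expand $\Psi_i$ using (\ref{expand}), and group the homomorphisms by their restriction $c$ to $B$. The contribution of $c$ has a factor $T^+(c)-T^-(c)$ for each $i$-pair. By (i), it vanishes unless $c$ separates every $i$-pair. We claim that such a $c$ is $\sigma\circ\pi_i$ for some $\sigma\in\Aut(Y_i)$.

Write $B=Y_i\times L$, and let $Y'$ be the codomain of $c$. For adjacent $b,b'\in L$ of sorts $s,t$, the maps $c(\cdot,b)$ and $c(\cdot,b')$ form a homomorphism $Y_i[s,t]\to Y'[s,t]$ which is injective on every neighbourhood. Degrees multiply in a product, and every atom has a vertex of degree at least two in each sort. A proper subproduct therefore has smaller maximum degree than $Y_i$, and so $Y'=Y_i$.

Some power $\rho$ of this endomorphism of $Y_i[s,t]$ is idempotent, and $\rho$ is still injective on neighbourhoods. If $\rho$ were not the identity, some vertex $y$ which it moves would be adjacent to one which it fixes. The fixed vertex would then have two neighbours, $y$ and $\rho(y)$, with the same image. So the endomorphism is an automorphism. Consequently $N(c(y,b))=c(N(y),b')$ for all $y$, and by thinness each of $c(\cdot,b)$ and $c(\cdot,b')$ determines the other. Since $L$ is linked, $c(\cdot,b)$ depends only on the sort of $b$, which proves the claim.

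For $u\in Y_i$ let $U(u)=\{y:N(y)\supseteq N(u)\}$. When $c=\sigma\circ\pi_i$, the possible images of an outer vertex $z$ are the vertices $\sigma y$ with $y\in U(v_i(z))$. Hence
\[ \Psi_i(v)=\pm\sum_{\sigma\in\Aut(Y_i)}\kappa(\sigma)\prod_{l=1}^h\big[\sigma^{-1}a_{il}\in U(v_i(\ell_l))\big]\ \prod_z\ \sum_{y\in U(v_i(z))}w(\sigma y). \]
Here square brackets denote an indicator, $z$ runs over the unlabelled outer vertices, and $\kappa(\sigma)$ collects the factors from $B$ and the attachments. This expression depends only on $v_i$, and $\kappa(\mathrm{id})\neq0$ by (ii) and (iii).

As $Y_i$ is thin, inclusion of neighbourhoods is a partial order on each sort. By M\"obius inversion, the indicators of the sets $U(u)$ span all functions on that sort. Applying this at each outer vertex, with $Q$ from (B), we find that
\[ \sum_{\sigma\mathbf a_i=\mathbf a_i}\kappa(\sigma)Q(w\circ\sigma) \]
is a linear combination of values of $\Psi_i$. Only similarities contribute. Each contributes $\kappa(\mathrm{id})Q(w)$, because the number of unlabelled vertices of each sort is divisible by $m$. By (A), the sum is non-zero.
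\end{proof}

It remains to construct the attachments. They are built around a complete bipartite graph with a matching removed. Complete bipartite gadgets appear in \cite[Lemma 3.8]{Fab08}, and the removal of a matching is used for a single prime in \cite{GLS18}. What we exploit is that the effect of removing $n$ matching edges is a combination of binomial coefficients $\binom nq$ with $q$ bounded. It can therefore be controlled separately at each prime.

\begin{proof}[Proof of lemma \ref{Tests}]
Write $K=Y_i$ and $B=K\times L$, so that $x=(x_i,b)$ and $x'=(x'_i,b)$. Let $s$ be the sort of $x$ and let $t$ be the adjacent sort. The proof has three steps.

\medskip\noindent\emph{A local target.} Let $\Pi'=K[t,s]$, and call the copy of $K[t]$ side 0 and the copy of $K[s]$ side 1. Define a $\Pi'$-graph $M$ by letting $M[u]$ be a copy of $N_K(u)$, with its weights. Vertices of adjacent sorts are joined when they are adjacent in $K$. Let $u_0$, on side 0, be a common neighbour of $x_i$ and $x'_i$, and regard these two as vertices of $M[u_0]$.

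For adjacent sorts $u,u'$, a vertex $y\in M[u]$ is adjacent to all of $M[u']$ exactly when $N_K(u')\subseteq N_K(y)$. This holds for $y=u'$, so $M$ is linked. It also shows that two vertices of $M[u]$ with equal neighbourhoods in $M$ have equal neighbourhoods in $K$, so $M$ is thin. Finally, it shows that an automorphism $\sigma$ of $M$ satisfies $N_K(y)\subseteq N_K(\sigma y)$ for all $y$. Since $\sigma$ has finite order, it is the identity.

Write $M=M_1\times\dots\times M_g$ with prime factors, absorbing any scalars into the weights of $M_1$. As $M$ has no non-trivial automorphism, the factors are pairwise dissimilar $p_i$-atoms with trivial similarity groups. By lemma \ref{Single}, any product of functions of the separate coordinates can be implemented in $M$.

\medskip\noindent\emph{Two rooted $\Pi'$-graphs.} Number the factors so that $x_i$ and $x'_i$ have different $M_1$-coordinates, and let $\xi$ be that of $x_i$. Being thin and non-trivial, $M_1$ has non-adjacent vertices $y,y'$ of adjacent sorts $u,u'$. Let $d\in M[u]$ be adjacent to all of $M[u']$, and let $d'\in M[u']$ be adjacent to all of $M[u]$. Obtain $e$ and $e'$ from $d$ and $d'$ by changing their $M_1$-coordinates to $y$ and $y'$. Then $dd'$, $de'$ and $ed'$ are edges of $M$, and $ee'$ is not.

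There is a gadget $E$, with labels of sorts $u_0$ and $u$, such that
\[ w(\alpha)\,Z_E(M,(z,\alpha))=[\alpha=d]+[z_1=\xi]\,[\alpha=e], \]
where $z_1$ is the $M_1$-coordinate of $z$. This is because both $w$ and the right-hand side are products over the coordinates. Let $E'$ be the corresponding gadget for $u'$, $d'$ and $e'$.

Choose a positive integer $n\equiv1\pmod{p_i}$ which is divisible by $p_j^{|V(Y_j)|}$ for each of the other primes $p_j$. Take a root $z$ of sort $u_0$, vertices $\alpha_1,\dots,\alpha_n$ of sort $u$, and vertices $\beta_1,\dots,\beta_n$ of sort $u'$. Place a copy of $E$ on each pair $(z,\alpha_l)$ and a copy of $E'$ on each pair $(z,\beta_l)$, and join every $\alpha_l$ to every $\beta_{l'}$. Call this graph $D_0$. Let $D_n$ be obtained from it by deleting the $n$ edges $\alpha_l\beta_l$.

If $z$ is mapped to $x'_i$, the only surviving term has every $\alpha_l$ at $d$ and every $\beta_l$ at $d'$. If $z$ is mapped to $x_i$, the surviving terms correspond to the independent sets among the $\alpha_l$ and $\beta_l$, these being the vertices sent to $e$ and $e'$. Each term has weight one. So, omitting the weight of the root,
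\begin{equation}\label{values}
Z_{D_\nu}(M,x'_i)=1,\qquad Z_{D_\nu}(M,x_i)=2^{n+1}-1+\nu\qquad(\nu=0,n).
\end{equation}

\medskip\noindent\emph{Attaching them to $B$.} Choose $v^1\in L$ adjacent to $b$, and then $v^0\in L$ adjacent to $v^1$, each with an inclusion-maximal neighbourhood. This is possible because a neighbour can always be replaced by a vertex with a larger neighbourhood. Each coordinate $v^\epsilon_j$ then has a maximal neighbourhood in $Y_j$, so by thinness it is the only common neighbour of $N(v^\epsilon_j)$.

To attach a copy of $D_\nu$ at $x$ or at $x'$, identify its root with that vertex. Join each other vertex, of sort $u$ on side $\epsilon$ say, to all of $\{u\}\times N_L(v^\epsilon)$. The vertices on sides 0 and 1 are given the $\Pi$-sorts $s$ and $t$. Let $T^+$ consist of $D_n$ attached at $x$ and $D_0$ attached at $x'$. Let $T^-$ consist of $D_0$ attached at $x$ and $D_n$ attached at $x'$.

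Moving a root between two vertices of the same colour changes nothing, which gives (i). Under $\pi_i$, the edges to $B$ confine a vertex of sort $u$ to $N_K(u)$, so the extensions are the homomorphisms to $M$. By (\ref{values}), $T^+(\pi_i)-T^-(\pi_i)=n=1$ in $\F_{p_i}$, which gives (ii).

Now let $j\neq i$. Under $\pi_j$, every new vertex on side $\epsilon$ is forced to $v^\epsilon_j$. This is a homomorphism, since $v^1$ is adjacent to both $v^0$ and $b$. Its weight is non-zero, so $T^\pm(\pi_j)\neq0$.

Lastly, fix any $j$-colouring and either position of the root. Let $A_q$ be the total weight of the extensions to $D_n$ in which $\alpha_l\beta_l$ is sent to a non-edge exactly when $l\leq q$. By symmetry among the indices, the values of $D_0$ and $D_n$ are
\[ A_0\qquad\text{and}\qquad\sum_{q=0}^n\binom nq A_q \]
respectively. In an extension counted by $A_q$, the vertices $\alpha_1,\dots,\alpha_q$ have distinct images, since the image of $\beta_l$ is adjacent to all of them except that of $\alpha_l$. So $A_q=0$ for $q>|V(Y_j)|$. For $1\leq q\leq|V(Y_j)|$, our choice of $n$ makes $\binom nq$ divisible by $p_j$. The two values are therefore equal, which completes (iii).
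\end{proof}

\section{The complexity of the residues}

We can now give every active atom its own computation.

\begin{thm}\label{Independent}
Fix a type $\tau$ and, for each prime $p\mid k$, a finite set $\mathcal A_p$ of pairwise dissimilar $p$-atoms which are active for $\tau$. For each $p$ and $K\in\mathcal A_p$ let $f_K\in\#\mathrm P$. There is a polynomial time map taking $x$ to a connected graph $G_x$ of type $\tau$ such that $Z_{G_x}(K)\equiv f_K(x)\pmod p$ for all $p$ and all $K\in\mathcal A_p$.
\end{thm}
\begin{proof}
We ignore the primes with no atoms. If none is left, any fixed graph of type $\tau$ will do. Fix a sort $s$, and in each atom name two vertices of that sort 0 and 1. Take a set $R$ of sorted vertices large enough to have a surjection $\rho_K$ on to each atom $K$.

Only the identity of $\Sim(K)$ fixes $\rho_K$. So any function $g_K(\mathbf y)$ of some further vertices extends to an invariant function of $(\rho,\mathbf y)$ which equals $g_K(\mathbf y)$ when $\rho=\rho_K$, and vanishes when $\rho$ is outside the orbit of $\rho_K$. By theorem \ref{Joint}, one gadget with labels $R$ and $\mathbf y$ implements these extensions for all $K$ at once. We say that it imposes the $g_K$ on $\mathbf y$.

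For each $K$, compute a 3-CNF formula $F_K$ with $\gamma_Kf_K(x)$ solutions, where $\gamma_K$ is a constant chosen below. Start with $R$ and one vertex of sort $s$ for each variable of each formula. Then impose the following functions, with all the gadgets sharing $R$.
\begin{itemize}
\item On a variable of $F_K$, impose $w(y)^{-1}[y\in\{0,1\}]$ in $K$, and $w(y)^{-1}[y=0]$ in the other atoms.
\item On a clause of $F_K$, impose the indicator of that clause in $K$, and the constant 1 in the other atoms. A repeated variable creates no loop, since labels are non-adjacent.
\item Add between 1 and $m$ more vertices of each sort, so as to obtain the type $\tau$. On each, in every atom, impose $w(y)^{-1}$ times the indicator of one fixed vertex.
\end{itemize}
Only finitely many different gadgets are used, so this takes polynomial time. The resulting graph $G_x$ is connected, and it is non-bipartite if $\Pi$ is a loop.

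The homomorphisms to $K$ which extend $\rho_K$ have total weight $W_K\gamma_Kf_K(x)$, where $W_K\neq0$ is the weight of $\rho_K$. As $K$ is active, every map in the orbit of $\rho_K$ contributes the same amount. The other maps from $R$ contribute zero. It remains to choose $\gamma_K$ to be the inverse of $|\Sim(K)|W_K$ modulo $p$.
\end{proof}

This answers the question of the introduction.

\begin{thm}\label{CRT}
Fix distinct primes $p_1,\dots,p_r$ and a finite set of graphs $\mathcal H$. Let $G_1,\dots,G_r$ be connected graphs, each with an edge. Suppose either that they are all non-bipartite and
\[ |V(G_i)|\equiv|V(G_j)|\pmod{\gcd(p_i-1,p_j-1)}\quad\text{for all } i,j, \]
or that they are all bipartite and these congruences hold both for their left sides and for their right sides. Then we can construct in polynomial time a connected graph $G$ such that
\[ \hom(G,H)\equiv\hom(G_i,H)\pmod{p_i}\quad\text{for all $i$ and all } H\in\mathcal H. \]
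\end{thm}
\begin{proof}
Put $k=p_1\cdots p_r$. By the congruences, there is a type whose numbers $n_s$ agree with those of $G_i$ modulo $p_i-1$ for every $i$. There are only finitely many types, so we may treat this one as fixed. Take the atoms given by lemma \ref{Normal}. For a $p_i$-atom $K$, let $f_K(G_1,\dots,G_r)$ be $Z_{G_i}(K)$, with the weights read as positive integers. This is a \#P function, and theorem \ref{Independent} gives $G$.
\end{proof}

When the same unweighted atom serves for every prime, we can also handle prime powers.

\begin{lem}\label{Powers}
Let $k\geq2$ be any integer and let $\Pi$ be a loop or an edge. Let $K$ be a non-trivial, thin, linked $\Pi$-graph which is not a product of two non-trivial ones, and suppose that $|\Aut(K)|$ is coprime to $k$. Then counting the homomorphisms from a $\Pi$-graph to $K$ is parsimoniously complete modulo $k$.
\end{lem}
\begin{proof}
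With unit weights, $K$ is a $p$-atom for every $p\mid k$. Repeat the proof of theorem \ref{Independent} with a single formula, making the same choices for all the primes. Each value of each gadget, as an integer, is now either 0 modulo every $p\mid k$ or 1 modulo every $p\mid k$. Its $k$th power is accordingly 0 or 1 modulo $k$, so we use $k$ copies of each gadget. The number of homomorphisms is then $|\Aut(K)|\gamma f(x)$ modulo $k$, and we choose $\gamma$ to invert $|\Aut(K)|$.
\end{proof}

For a finite set $\mathcal F$ of Boolean relations, \#SAT$(\mathcal F)$ counts the solutions of a conjunction of relations from $\mathcal F$, on a non-empty set of variables. Put $c=2$ if every relation in $\mathcal F$ is closed under complementing all its arguments, and $c=1$ otherwise.

\begin{thm}\label{Boolean}
Suppose that some relation in $\mathcal F$ is not affine. For every $k\geq2$ and $f\in\#\mathrm P$, we can map $x$ in polynomial time to an $\mathcal F$-formula whose number of solutions is $cf(x)$ modulo $k$. Hence \#SAT$(\mathcal F)$ is parsimoniously complete modulo $k$ if and only if $c$ is coprime to $k$.
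\end{thm}
\begin{proof}
The implementations of \cite{CreHer96,CKS01}, collected in \cite[Section 4]{Fab08}, give the following. For at least one of the clauses $x\vee y$, $\bar x\vee y$ and $\bar x\vee\bar y$, any conjunction of clauses of that form can be turned in polynomial time into an $\mathcal F$-formula with exactly $c$ times as many solutions.

The path on four vertices, with $\Pi$ an edge, satisfies lemma \ref{Powers} for every $k$: it has two vertices of each sort and no non-trivial automorphism which preserves the sorts. The homomorphisms to it from a bipartite graph correspond to the independent sets of that graph. These are the solutions of a conjunction of clauses of any one of the three forms, after complementing both sides, one side or neither. This proves the first statement. If $c$ is coprime to $k$, we absorb its inverse into $f$. Otherwise $c$ and $k$ are both even, and the residue 1 never occurs.
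\end{proof}

From now on $H$ is an arbitrary graph and $k$ is square-free. Let $G$ be any input, connected or not. For each $p\mid k$, multiply together the polynomials of lemma \ref{Normal} for the components of $G$, giving each component its own variables. An isolated vertex contributes the constant $|V(H)|$. Let $\mathcal V_p(G)\subseteq\F_p$ be the set of values of this product, and put
\[ \mathcal V(G)=\prod_{p\mid k}\mathcal V_p(G)\subseteq\Z_k. \]
This set contains the residue of $\hom(G,H)$. For a disjoint union, it is the set of products of elements from the sets for the two parts. So $\mathcal V(G)$ can be found in polynomial time, and the finitely many sets which occur can be listed, given $H$ and $k$.

For a fixed $G$, we can apply theorem \ref{Independent} to the type of each component with an edge. In this way \emph{a reduction can substitute any \#P functions for all the variables, at all the primes simultaneously}.

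\begin{thm}\label{Parsimonious}
Let $k$ be square-free. If $\mathcal V(G)=\Z_k$ for some $G$, then $\hom(\cdot,H)$ is parsimoniously complete modulo $k$. If $k$ is prime, the converse holds unless $\mathrm{Mod}_k\mathrm P=\mathrm P$.
\end{thm}
\begin{proof}
For each $p\mid k$ and $a\in\F_p$, choose values of the variables belonging to $p$ which give the residue $a$. Each variable is then a polynomial in $a$, and we substitute $f(x)$ for $a$.

For the converse let $k=p$, and suppose that there is a reduction from \#SAT although no $\mathcal V(G)$ is all of $\F_p$. Then for any formula we can name, in polynomial time, a residue which its number of solutions does not have. We use this to prune the self-reduction, in the manner of \cite{CH89}.

Given at most $2p$ formulae, we can cut the candidates for their vector of residues down to fewer than $p$. Indeed, while $p$ candidates remain, take a polynomial which maps them to distinct residues. Build a formula whose number of solutions is this polynomial in the given counts, and exclude one residue.

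Now maintain at most $p$ formulae whose residues determine that of the input formula by a known table. Split each on one variable, and reduce the candidates for the resulting formulae as above. Keep at most $p$ of these formulae, enough to distinguish the remaining candidates, and update the table. When no variables are left we evaluate directly. This counts solutions modulo $p$ in polynomial time.
\end{proof}

For $S\subseteq\Z_k$, call a prime $p\mid k$ \textbf{relevant} if some $\mathcal V(G)$ contains elements $a\in S$ and $b\notin S$ with $a\equiv b\pmod{k/p}$. The product $d$ of the relevant primes can be computed from $H$, $k$ and $S$.

\begin{thm}\label{Dichotomy}
Let $H$ be a graph, let $k$ be square-free and let $S\subseteq\Z_k$. The problem of deciding whether $\hom(G,H)\bmod k$ lies in $S$ is in P if $d=1$. Otherwise it is Mod$_p$P-hard under many-one reductions for every prime $p\mid d$, and it is Turing equivalent to \#SAT modulo $d$. If $k$ is prime and $d=k$, it is Mod$_k$P-complete under many-one reductions.
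\end{thm}
\begin{proof}
Suppose that we know $\hom(G,H)$ modulo $d$. Choose any element of $\mathcal V(G)$ with this residue modulo $d$. It can be changed into the true residue modulo $k$ one irrelevant prime at a time, without leaving $\mathcal V(G)$, and no such step affects membership of $S$. This gives the upper bounds, including the case $d=1$.

Now let $p$ be relevant, with witnesses $G$, $a$ and $b$. Choose values $(a_j)$ and $(b_j)$ of the variables which give $a$ and $b$, and which agree on the variables of the other primes. Given $f\in\#\mathrm P$, substitute $b_j+(a_j-b_j)f(x)^{p-1}$ for the variables belonging to $p$, and keep the others constant. The residue of the resulting graph is $a$ if $p\nmid f(x)$, and $b$ otherwise. This is the required many-one reduction. Applying it to $f,f+1,\dots,f+p-1$ for each $p\mid d$ determines $f$ modulo $d$.

Finally, for prime $k$ the indicator of $S$ is a polynomial, so the problem is in Mod$_k$P.
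\end{proof}

For divisibility, the criterion becomes explicit when $H$ is connected and has no symmetry of order dividing $k$.

\begin{cor}\label{Connected}
Let $k$ be square-free and let $H$ be connected, with $|\Aut(H)|$ coprime to $k$. Unless $H$ is a single vertex, a complete bipartite graph or a complete graph with all loops, the language $\{G:k\nmid\hom(G,H)\}$ is Mod$_k$P-complete under many-one reductions.
\end{cor}
\begin{proof}
Use the type with every $n_s\equiv0$ which is bipartite exactly when $H$ is. Every atom is active for it, and similar targets give equal counts. Fix $p\mid k$. Each class of vertices of $H$ with equal neighbourhoods has fewer than $p$ members, so merging these classes gives a non-trivial target $K$. A similarity of $K$ of order $p$ would preserve the class sizes, and would lift to an automorphism of $H$ of order $p$. So the prime factors of $K$ are atoms, each occurring fewer than $p$ times up to similarity.

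If $H$ is non-bipartite, we may therefore take $P_H$ to be a non-constant monomial with exponents less than $p$. If $H$ is bipartite, it is a sum of two such monomials, one for each order of the sides. They can cancel only if $p=2$ and they are equal. But then $H$ would have an automorphism exchanging its sides, which has even order. In all cases $P_H$ vanishes at zero and is non-zero at some point $(a_j)$.

Given $f\in\#\mathrm P$, substitute $a_jf(x)^{p-1}$ for the variables, for every $p\mid k$ at once. Then each $p$ divides $\hom(G_x,H)$ exactly when it divides $f(x)$.
\end{proof}

For disconnected graphs, the complexity of divisibility can depend on the arithmetic of the prime even when that of counting does not.

\begin{ex}\label{Five}
Let $I$ be an edge with a loop at one end, so that $\hom(G,I)$ is the number $i(G)$ of independent sets of $G$. Let $H$ be the five-vertex graph consisting of $I\times I$ and a separate looped vertex. Then
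\[ \hom(G,H)=\prod_C\big(i(C)^2+1\big), \]
where $C$ runs over the components of $G$. The graph $I$ is an active $p$-atom for every prime $p$ and every non-bipartite type, so a reduction can make $i(C)$ any \#P function modulo $p$. The residue of $i(C)^2+1$ reveals whether $p$ divides $i(C)$, so counting homomorphisms to $H$ modulo $p$ is \#$_p$P-complete for every prime.

If $p\equiv3\pmod4$, then $-1$ is not a square, and the count is never divisible by $p$. For every other prime, $x^2+1$ has both a root and a non-root, and theorem \ref{Dichotomy} shows that deciding divisibility by $p$ is Mod$_p$P-complete.
\end{ex}

\end{document}
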